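# Stochastic Submodular Cover with a Logarithmic Dependence on the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

Hellerstein and Kletenik proved that Adaptive Greedy approximates Stochastic Submodular Cover within a factor $k(\ln R_1+1)$. Here $k$ is the number of states, and $R_1$ bounds the ratio between two non-zero marginal utilities of one item in one state. We reduce the dependence on $k$ from linear to logarithmic, at the price of doubly logarithmic factors in the size of the instance. We give a randomized algorithm with approximation ratio $O(\log(kR_1\log N)\log\log N)$, where $N=nkR/\mu$, $n$ is the number of items, and $R$ and $\mu$ are the largest and smallest non-zero marginal utilities. For integer-valued utilities we obtain the ratio $O(\log(kR\log n)\log\log n)$ in polynomial time. When $k$ and $R$ are polylogarithmic in $n$, this is $O((\log\log n)^2)$, while the ratio of Adaptive Greedy can be $\Omega(\log n)$.

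## 1. Introduction

An instance of Stochastic Submodular Cover (StSuC) has $n$ items, each in an independent random state drawn from a set of size $k$. Choosing an item incurs its cost and reveals its state. The chosen items and their states determine a monotone submodular utility, and the task is to reach a goal utility $Q$ at minimum expected cost.

Golovin and Krause (2011) introduced the problem and claimed a ratio of $\ln(Q/\eta)+1$ for the Adaptive Greedy algorithm, where $\eta$ is the smallest positive amount by which the utility can fall short of $Q$. Nan and Saligrama (2017) found an error in the argument, and Hellerstein, Kletenik, and Parthasarathy (2021) later proved the bound. Bounds of order $\log(Q/\eta)$ also follow from the work of Im, Nagarajan, and van der Zwaan (2016), and, in a more general model, from that of Al-Thani, Cui, and Nagarajan (2022).

For deterministic items, the ratio of the greedy algorithm is logarithmic in the utility of a single item, however large $Q$ is (Wolsey, 1982). The stochastic versions of this result lose a factor of $k$. Deshpande, Hellerstein, and Kletenik (2016) proved the bound $k(\ln R+1)$ for integer-valued utilities, where $R$ is the largest utility of one item. Hellerstein and Kletenik (2018) extended it to the bound $k(\ln R_1+1)$ for real-valued utilities. They also proved the bound $\ln R_E+1$, where $R_E$ is a ratio of expected marginal utilities, which can be arbitrarily large even if $R=1$. To our knowledge, the smallest of $\ln(Q/\eta)+1$, $k(\ln R_1+1)$ and $\ln R_E+1$ is the best guarantee known in these parameters, for any efficient algorithm.

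We give an algorithm with ratio
$$O\big(\log(kR_1\log N)\cdot\log\log N\big),$$
where $N=nkR/\mu$ and $\mu$ is the smallest non-zero marginal utility (Theorem 1). It applies to the same instances as the $k(\ln R_1+1)$ bound, with arbitrary costs and probabilities. It improves that bound once $k$ exceeds a constant times $(\log\log N)^2$. The running time is polynomial in $N$ and the input length.

For integer-valued utilities we get a polynomial-time algorithm with ratio $O(\log(kR\log n)\log\log n)$ (Theorem 2). No analysis of Adaptive Greedy can give this result. Section 5 exhibits instances on which its ratio is $\Omega(\log n)$ and ours is $O((\log\log n)^2)$.

The factor $k$ arises because the states of an item may become useful at different times. Adaptive Greedy can then pass over the same good item $k$ times, each time for a slightly better alternative. Our algorithm has two devices for avoiding this.

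1. It keeps a multiplicative weight for each item and buys the item with probability proportional to its weight. It postpones asking whether a purchased item is in a given state until that state matters. One purchase therefore supplies fresh randomness for all $k$ states.
2. It pretends to own a sparse random sample of the items, and only later buys replacements for the sample. The weights can then start at $1/\mathrm{polylog}\,N$ rather than $1/n$, so learning them costs a factor $\log\log N$ rather than $\log n$.

Several ingredients come from earlier work. The weight update follows the online set cover algorithm of Alon, Awerbuch, Azar, Buchbinder, and Naor (2009), which Gupta and Levin (2020) extended to submodular functions. Alternating between covering and learning is in the spirit of Gupta, Kehne, and Levin (2021). The reduction to a fixed budget uses non-completion probabilities in the manner of Im et al. (2016). Lemma 2 is a product-space analogue of the hypercontractive inequality of Nourdin, Peccati, and Yang (2020) for non-increasing functions of a Poisson process.

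We have not optimized constants. For constant $k$, the bound $k(\ln R_1+1)$ remains the better one. We leave open whether the ratio $O(\log(2kR_1))$ can be achieved.

## 2. Definitions and Background

The items are $[n]=\{1,\dots,n\}$, and item $j$ has cost $c_j>0$. The state set $\mathcal O$ has size $k$. A *pair* is an element of $[n]\times\mathcal O$. Whenever $e$ appears together with $j$ or $\ell$, it is understood that $e=(j,\ell)$. The state vector $x\in\mathcal O^n$ has independent coordinates, with known probabilities $p_e=P(x_j=\ell)$.

The utility function $g$ is defined on partial assignments in $(\mathcal O\cup\{*\})^n$ and is given by an oracle. We write $g(S,x)$ for its value on the assignment that agrees with $x$ on $S$ and is $*$ elsewhere. For $j\notin S$, the *marginal* $\partial g_j(S,x,\ell)$ is the increase in this value when $j$ is added in state $\ell$. Marginals are non-negative (monotonicity) and do not increase as $S$ grows (submodularity). Hence, for $S\subseteq S'$,
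$$\sum_{j\in S'\setminus S}\partial g_j(S'\setminus\{j\},x,x_j)\le g(S',x)-g(S,x)\le\sum_{j\in S'\setminus S}\partial g_j(S,x,x_j).\tag{1}$$
We assume that $g(\emptyset,x)=0$ and $g([n],x)=Q>0$ for all $x$.

Let $r_e=\partial g_j(\emptyset,x,\ell)$ and $R=\max_e r_e$. Let $\mu$ be the smallest non-zero marginal. Let $R_1$ be the least number such that every non-zero marginal of every pair $e$ is at least $r_e/R_1$. The algorithm is given $\mu$ and $R_1$. A lower bound on $\mu$ and an upper bound on $R_1$ (at most $R/\mu$) may be used in their place throughout.

We scale $g$ so that $\mu=1$, and put $N=\max\{nkR,2^{12}\}$. Then $Q\le nR\le N$ and $kR_1\le N$. Moreover, $Q-g(S,x)$ is always either $0$ or at least $1$.

A *strategy* chooses items one at a time until the utility is $Q$. Each choice may depend on the states already seen and on internal randomness. Fix an optimal strategy, which we may take to be deterministic, and let $C^*$ be its cost on $x$. Whether this strategy chooses $j$ does not depend on $x_j$. This is the *Neighbor Property* of Deshpande et al. (2016). It continues to hold if the strategy is stopped just before exceeding a budget.

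Adaptive Greedy is the strategy that always chooses an item of largest expected marginal per unit cost. For integer-valued $g$, its expected cost is at most $(\ln Q+1)E[C^*]$ (Hellerstein et al., 2021).

In running times, an oracle call, an arithmetic operation, and a uniform random draw each count as one step.

## 3. The $O(\log(kR_1\log N)\log\log N)$ Bound

We first reduce the bound to a statement about a procedure with a fixed budget. We then describe the procedure and prove the lemmas needed to analyze it.

### 3.1 Reduction to a Fixed Budget

In the following lemma, probabilities are conditioned on the items chosen before the call and on their states.

**Lemma 1.** *There is a procedure $\mathrm{Cover}(B)$, running in time polynomial in $N$, that chooses additional items of total cost at most $\rho B$, where $\rho=O(\log(kR_1\log N)\log\log N)$. If $P(C^*>B)\le 1/64$, it reaches utility $Q$ with probability at least $3/4$.*

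Let $B_i=2^i\min_jc_j$. Our algorithm calls $\mathrm{Cover}(B_0),\mathrm{Cover}(B_1),\dots$ until it reaches $Q$. Once $B_i\ge\sum_jc_j$, it chooses all remaining items instead.

Let $f_i$ be the probability that it has not finished after call $i$, with $f_{-1}=1$. By Markov's inequality, the hypothesis of Lemma 1 fails at call $i$ with probability at most $64P(C^*>B_i)$. Thus $f_i\le f_{i-1}/4+64P(C^*>B_i)$. The expected cost is at most $\rho Z$, where
$$
\begin{aligned}
Z=\sum_{i\ge0}B_if_{i-1}&=B_0+2\sum_{i\ge0}B_if_i\\
&\le B_0+Z/2+128\sum_{i\ge0}B_iP(C^*>B_i)\\
&\le Z/2+257E[C^*] &&\text{since } B_0\le C^*\text{ and }\textstyle\sum_{i:B_i<C^*}B_i\le2C^*.
\end{aligned}
$$
The sum $Z$ is finite, so the expected cost is at most $514\rho E[C^*]$. It remains to prove Lemma 1.

### 3.2 The Procedure

Scale the costs so that $B=1$. Set
$$m=\lceil12\log_2N\rceil,\quad K=kR_1m,\quad T=\lceil\log_{3/2}(3K)\rceil,\quad\gamma=\frac1{4m^5},\quad\varepsilon=N^{-8},$$
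and let $\rho=6400\,T\log_2(1/\gamma)$. This value of $\rho$ has the order stated in Lemma 1. Let $L$ be the least integer with $K^L\ge N^3$, and for $0\le s\le L$ define
$$\tau_s=K^s/N,\qquad D_s=32k/\tau_s.$$
We have $L,T\le m\le N$ and $K\le N^2$, so $N^2\le\tau_L\le N^4$. In particular, $D_0\ge Q$, $D_L\le32/N$, and $D_s\ge32N^{-4}$ for all $s$.

**Bands.** The *price* of a pair $e$ is $c_j/(p_er_e)$, or $\infty$ if the denominator is $0$. Its *band* is the least $s\in\{1,\dots,L\}$ such that the price is at most $\tau_s$, or $L+1$ if there is no such $s$. The first phase of the procedure has stages $s=1,\dots,L$. The pairs in bands $s-1$ and $s$ are *active* in stage $s$. Band $0$ is empty.

**Operations.** The procedure maintains a set $S$ of *revealed* items, initially those chosen before the call. It draws independent uniform numbers $u_j\in(0,1]$, and keeps a number $z_e$ for each pair. There are two operations, and neither has any effect if $j\in S$. An item that has already been chosen is not paid for again.

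- $\mathrm{Open}(j)$ chooses $j$ and adds it to $S$.
- $\mathrm{Expose}(e,\delta)$ tests whether $u_j\in(z_e,z_e+\delta]$. If so, it chooses $j$, and it adds $j$ to $S$ if also $x_j=\ell$. In all cases it then increases $z_e$ by $\delta$.

An item may thus be chosen without being revealed.

The *view* $V$ records the operations performed, which of them added an item to $S$, the states of the items in $S$, and the random numbers used for the estimates described below. It does not record the $u_j$, or which unrevealed items were chosen. The next operation is always a function of the view.

**The virtual sample.** Let $v_1,\dots,v_n$ be further independent uniform numbers in $(0,1]$. They are never observed. The procedure maintains *rates* $w_e$, which define the set
$$X=\{j: v_j\le w_{(j,x_j)}\}.$$
Define
$$U=Q-g(S\cup X,x),\qquad M_e=\partial g_j\big((S\cup X)\setminus\{j\},x,\ell\big),$$
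with $M_e=0$ if $j\in S$. Let $d=E[U\mid V]$ and $h_e=E[M_e\mid V]$. The sets $S$ and $X$ only grow, so $U$ and $M_e$ never increase.

For $0\le s<L$, let $X_s$ consist of the $j\in X$ for which $(j,x_j)$ has band at most $s$. Define $U_s$, $d_s$ and $h_{e,s}$ as above, with $X_s$ in place of $X$. Put
$$\Psi=\sum_{s=0}^{L-1}\tau_{s+1}d_s,\qquad\Lambda_j=\sum_{s=0}^{L-1}\tau_{s+1}\sum_\ell p_eh_{e,s}.$$

**Estimates.** A given view imposes a separate condition on each item. For $j\notin S$, the condition is $u_j>z_{(j,x_j)}$. Therefore:

> Given $V$, the triples $(x_j,u_j,v_j)$ with $j\notin S$ are independent, and each has its original distribution conditioned on $u_j>z_{(j,x_j)}$.

The procedure can simulate this distribution. Whenever it tests the condition in line 6, 11 or 13 below, it computes fresh sample averages for the required quantities among $d,h_e,d_s,h_{e,s}$. We call these moments *checkpoints*. A tilde marks an estimate, or a quantity computed from estimates. In stage $s$ we write
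$$\Delta_j=\sum_{\ell:\,e\text{ active}}p_e\tilde h_e.$$

```
    Phase 1
 1  y_j ← γ for all j;  z_e ← 0 and w_e ← 0 for all e
 2  for s = 1, ..., L do                                  // stage s
 3      repeat T times                                    // a round
 4          w_e ← w_e + γ for each active e
 5          Expose(e, y_j − γ) for each active e
 6          while d̃ > D_s and Σ_j y_j Δ_j < d̃ do          // an update
 7              θ ← min { c_j / Δ_j : Δ_j > 0 }
 8              δ_j ← θ y_j Δ_j / c_j and y_j ← y_j + δ_j, for all j
 9              Expose(e, δ_j) for each active e
10              Open(j) for each j with y_j ≥ 1/(8T)
11      while some e in band s−1 has h̃_e > r_e/(3R_1) do Open(j)
12      w_e ← m·w_e for each active e
    Phase 2
13  while Ψ̃ > 1/R_1 do Open(j), for the j ∉ S maximizing Λ̃_j / c_j
    Phase 3
14  while some e of band ≤ L has j ∉ S and ∂g_j(S,x,ℓ) > 0 do
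15      Open(j), for such an e of least band
```
*Algorithm 1: Cover(B), with costs scaled so that B = 1*

The procedure gives up if its next choice would bring its cost above $\rho$, or if all $\Delta_j$ are $0$ in line 7.

An update at most doubles each weight $y_j$, and it leaves $y_j$ unchanged if $j\in S$. Line 10 therefore ensures that $y_j\le1/(4T)$. A pair is active in at most $2T$ rounds. In each of them, it is exposed by a total of at most $y_j-\gamma$, evaluated at the end of the round. Hence at all times
$$z_e\le2T(y_j-\gamma)\le\frac12,\qquad w_e\le(\gamma Tm+\gamma T)m\le\frac1{2m^2}.\tag{2}$$

Every update doubles some weight, so there are at most $n\log_2(1/\gamma)$ updates. The number of checkpoints is thus polynomial in $N$. All sampled quantities lie in $[0,N]$. By Hoeffding's inequality, polynomially many samples make all the sample averages accurate to within $\varepsilon$, except with probability $1/N$. This establishes the running time.

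For $j\notin S$, (2) shows that the event $u_j>z_{(j,x_j)}$ has probability at least $1/2$. Given $V$, the density of $u_j$ is therefore at most $2$, and
$$p_e/2\le P(x_j=\ell\mid V)\le2p_e.\tag{3}$$
Given $V$, the variable $M_e$ is independent of $(x_j,u_j,v_j)$. Since $w_e\le1/2$,
$$E\big[M_e\,\mathbf 1\{x_j=\ell,\ j\notin X\}\mid V\big]\ge p_eh_e/4.\tag{4}$$
Also, $\mathrm{Expose}(e,\delta)$ reveals $j$ with conditional probability at least $\delta p_e$. So, in expectation given $V$,
$$\mathrm{Open}(j)\text{ lowers }U\text{ by at least }\tfrac14\sum_\ell p_eh_e,\qquad\mathrm{Expose}(e,\delta)\text{ lowers }U\text{ by at least }\tfrac12\delta p_eh_e.\tag{5}$$
The same statements hold for $U_s$ and $h_{e,s}$.

### 3.3 Comparison with the Optimal Strategy

The choices of the optimal strategy are correlated with the states in the virtual sample. The next lemma shows that, because the sample is sparse, this correlation costs only a constant factor.

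**Lemma 2.** *Let $x$ have any product distribution, and let the $v_j$ be independent uniform numbers, independent of $x$. Suppose all rates are at most $\bar w=1/(2m^2)$, where $m\ge4$. Let $\xi$ be the partial assignment that agrees with $x$ on $X$ and is $*$ elsewhere. Let $f$ map partial assignments to $[0,1]$, and suppose that replacing a $*$ by a state never increases $f$. Then, for every event $A$ determined by $x$,*
$$E[f(\xi)\mathbf 1_A]\le2E[f(\xi)]P(A)+2^{1-m}.$$

*Proof.* Let $a=m/(m-1)$ and $\bar f(x)=E[f(\xi)\mid x]$. We show that
$$\|\bar f(x)\|_m\le\|f(\xi)\|_a.\tag{6}$$

First consider one coordinate. If $f(*)=0$ there is nothing to prove, so scale $f$ to make $f(*)=1$. Put $\phi=1-f(x)\in[0,1]$, and let $w$ be the rate of the realized state. Let $\alpha=E[w\phi]$ and $\beta=E[w\phi^2]$. Then $\bar f=1-w\phi$. The inequality $(1-t)^m\le1-mt+m^2t^2/2$ on $[0,1]$ gives
$$\ln\|\bar f\|_m\le-\alpha+m\bar w\beta/2.$$

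Since $1<a\le2$, we have $(1-\phi)^a\ge1-a\phi+a(a-1)\phi^2/2$. Hence $E[f(\xi)^a]\ge1-t$, where $t=a\alpha-a(a-1)\beta/2$. Here $0\le t\le a\alpha\le1/2$, so $\ln(1-t)\ge-t-t^2$. By Cauchy–Schwarz, $\alpha^2\le\bar w\beta$. Therefore
$$\ln\|f(\xi)\|_a\ge-\alpha+(a-1)\beta/2-2\bar w\beta.$$
As $a-1\ge(m+4)\bar w$, this proves (6) for one coordinate.

For several coordinates, write $x=(x',x_n)$ and $\xi=(\xi',\xi_n)$, and let $f'(x',b)=E[f(\xi',b)\mid x']$. For fixed $x'$, this function of $b$ is largest at $b=*$. Thus
$$
\begin{aligned}
\|\bar f\|_m&\le\big\|\,\|f'\|_{L^a(\xi_n)}\big\|_{L^m(x')}&&\text{by the case of one coordinate}\\
&\le\big\|\,\|f'\|_{L^m(x')}\big\|_{L^a(\xi_n)}&&\text{by Minkowski's inequality, as }m\ge a\\
&\le\|f(\xi)\|_a&&\text{by induction.}
\end{aligned}
$$

Now use Hölder's inequality, (6), and $f^a\le f$:
$$E[f(\xi)\mathbf 1_A]=E[\bar f\,\mathbf 1_A]\le\big(E[f(\xi)]P(A)\big)^{1-1/m}.$$
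The quantity $t^{1-1/m}$ is at most $2t$ if $t\ge2^{-m}$, and at most $2^{1-m}$ otherwise. The lemma follows. □

Let $F^*$ be the set chosen by the optimal strategy when it is stopped just before its cost would exceed $1$. Let $o_j=P(j\in F^*\mid V)$. Then $\sum_jc_jo_j\le1$. From now on, $A$ denotes the event $C^*>1$.

**Lemma 3.** *If $P(A\mid V)\le1/4$, then $d\le8\sum_eo_jp_eh_e+\varepsilon$. The same holds for $d_s$ and $h_{e,s}$.*

*Proof.* Condition on $V$ throughout. By (2), Lemma 2 applies to the coordinates outside $S$. Applied to $U/N$, it gives
$$E[U\mathbf 1_A]\le d/2+N2^{1-m}.$$
Outside $A$ we have $g(F^*,x)=Q$, so (1) gives $U\le\sum_{j\in F^*}M_{(j,x_j)}$. By the Neighbor Property, $M_e\mathbf 1\{j\in F^*\}$ is independent of $x_j$. Hence
$$
\begin{aligned}
E[U\mathbf 1_{A^c}]&\le\sum_e2p_eE\big[M_e\mathbf 1\{j\in F^*\}\big]&&\text{by (3)}\\
&\le\sum_e2p_e\big(2o_jh_e+R2^{1-m}\big)&&\text{by Lemma 2 for }M_e/R.
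\end{aligned}
$$
Adding the two bounds and rearranging yields $d\le8\sum_eo_jp_eh_e+12N2^{-m}$. The last term is at most $\varepsilon$. The proof applies unchanged to $X_s$, which is obtained by setting some rates to $0$. □

### 3.4 Analysis of the Three Phases

Let $G_s$ be the following event: at the end of stage $s$, every $j\notin S\cup X$ for which $(j,x_j)$ has band at most $s-1$ satisfies $\partial g_j(S\cup X,x,x_j)=0$. Let $G_0$ be the sure event. On $G_s$, these marginals remain $0$ at all later times.

We analyze an *ideal run*, which differs from the real one in three ways.

- It has no limit on its cost.
- Any sample average with error above $\varepsilon$ is replaced by the true value.
- At a checkpoint, before the estimates are computed, a *rescue* takes place if $P(A\mid V)>1/4$, or if the run is in stage $s$ and $P(G_{s-1}^c\mid V)>\varepsilon$. A rescue adds all items to $S$ free of charge.

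Replacements and rescues are triggered by the view, so Sections 3.2 and 3.3 remain valid. After a rescue, all three estimated loop conditions are false. Consequently Lemma 3 applies at every update and at every iteration of Phase 2. Lemmas 4 to 7 concern the ideal run.

**Lemma 4.** *After the $T$ rounds of stage $s$, $E[U]\le3D_s$.*

*Proof.* Consider one round. By (1), line 4 lowers $U$ by at least the sum of the new values $M_{(j,x_j)}$ over the items $j$ that join $X$. By (3) and independence, the expected decrease is at least $\frac12\sum_{e\text{ active}}\gamma p_eE[M_e]$.

By (5), an exposure of $e$ by $\delta$ contributes at least $\frac12E[\delta p_eM_e]$ to the expected decrease. Here we use the fact that $\delta$ and the decision to expose are functions of the view.

Each $M_e$ in these bounds is at least its value at the end of the round. For an active pair, the amount $\gamma$ from line 4 and the amounts in lines 5 and 9 add up to the final value of $y_j$. Using primes for values at the end of the round, we get
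$$E[U]-E[U']\ge\frac12E\Big[\sum_{e\text{ active}}y'_jp_eM'_e\Big]=\frac12E\Big[\sum_{e\text{ active}}y'_jp_eh'_e\Big].$$

The round ends with $\tilde d\le D_s+\sum_jy'_j\Delta_j$. The last sum in the display is therefore at least $d'-D_s-(n+1)\varepsilon\ge d'-2D_s$. Rearranging,
$$E[U']-2D_s\le\tfrac23\big(E[U]-2D_s\big).$$
By induction, the stage begins with $E[U]\le3D_{s-1}=3KD_s$. For $s=1$ this holds because $D_0\ge Q$. Since $3K(2/3)^T\le1$, the lemma follows. □

The next lemma justifies ignoring a band after its two active stages.

**Lemma 5.** *$P(G_s^c)\le sN2^{-m}$ for $0\le s\le L$.*

*Proof.* Let $s\ge1$, and condition on the view just before line 12 of stage $s$. With the rates at that moment, let
$$Y=\{j:v_j\le m\,w_{(j,x_j)}\}.$$
Let $X'$ be the virtual sample after line 12. Then $X'\subseteq Y$, and for $j\in Y\setminus X'$ the pair $(j,x_j)$ has band at most $s-2$.

Fix $e$ in band $s-1$ with $j\notin S$. Its price is finite, so $r_e\ge1$ and $\varepsilon\le r_e/(12R_1)$. The loop in line 11 has ended, so $h_e\le r_e/(2R_1)$. Non-zero values of $M_e$ are at least $r_e/R_1$, and thus $P(M_e>0)\le1/2$.

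Let $\pi_e$ be the probability that $e$ has a positive marginal with respect to $(S\cup Y)\setminus\{j\}$. Color the items independently and uniformly with $m$ colors, and let $Y_i$ be the part of $Y$ of color $i$. Let $\mathcal E_i$ be the event that $e$ has a positive marginal with respect to $(S\cup Y_i)\setminus\{j\}$.

For a fixed coloring, the $\mathcal E_i$ are independent. By submodularity, each contains the event defining $\pi_e$, and that event is independent of the coloring. The inequality of arithmetic and geometric means gives
$$\pi_e^{1/m}\le\frac1m\sum_{i=1}^mP(\mathcal E_i\mid\text{coloring}).$$
All rates are at most $1/m$, so $(x,Y_i)$ has the same distribution as $(x,X)$. Averaging over the coloring yields $\pi_e^{1/m}\le P(M_e>0)\le1/2$.

Thus, except with probability $nk2^{-m}\le N2^{-m}$, all these marginals with respect to $(S\cup Y)\setminus\{j\}$ are $0$. Suppose that they are, and that $G_{s-1}$ holds. Then $g(S\cup Y,x)=g(S\cup X',x)$ by (1). If $j\notin S\cup X'$ and $(j,x_j)$ has band $s-1$, then $j\notin Y$, and
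$$g(S\cup X'\cup\{j\},x)\le g(S\cup Y\cup\{j\},x)=g(S\cup Y,x)=g(S\cup X',x).$$
So $G_s$ holds. Removing the conditioning, we get $P(G_s^c)\le P(G_{s-1}^c)+N2^{-m}$. □

**Lemma 6.** *The minimum in line 7 always exists, and the expected cost of Phase 1 is at most $320\,T\log_2(1/\gamma)+1536$.*

*Proof.* Consider an update in stage $s$. We split the sum in Lemma 3 according to the band of $e$.

- If the band exceeds $s$, then $p_eh_e\le p_er_e\le c_j/\tau_s$. These pairs contribute at most $(k/\tau_s)\sum_jc_jo_j\le D_s/32$.
- If the band is at most $s-2$, then $M_e\mathbf 1\{x_j=\ell,\ j\notin X\}$ vanishes on $G_{s-1}$. By (4), these pairs contribute at most $4nR\,P(G_{s-1}^c\mid V)\le4N\varepsilon$.
- The active pairs contribute at most $\sum_jo_j\Delta_j+n\varepsilon$.

Therefore
$$\tilde d\le8\sum_jo_j\Delta_j+D_s/4+42N\varepsilon.$$
Since $42N\varepsilon\le D_s/4$ and $\tilde d>D_s$, we conclude that
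$$\tilde d\le16\sum_jo_j\Delta_j.\tag{7}$$
In particular, some $\Delta_j$ is positive.

Let $W$ be the final value of $\sum_jc_j(y_j-\gamma)$. An update increases this sum by $\theta\sum_jy_j\Delta_j\le\theta\tilde d$. It multiplies $y_j$ by $1+t$, where $t=\theta\Delta_j/c_j\in[0,1]$. On this interval $t\le\log_2(1+t)$. So in every run
$$\sum_{\text{updates}}\theta\Delta_j\le c_j\log_2(1/\gamma).$$
Both $\theta$ and $\Delta_j$ are functions of the view at the update. By (7) and the definition of $o_j$,
$$E[W]\le16E\Big[\sum_{\text{updates}}\theta\sum_jo_j\Delta_j\Big]=16E\Big[\sum_{j\in F^*}\sum_{\text{updates}}\theta\Delta_j\Big]\le16\log_2(1/\gamma).$$

We now account for the three ways in which Phase 1 chooses items.

*Exposures.* Let $\bar z_j=\max_\ell z_{(j,\ell)}$. An exposure chooses $j$ for the first time only if it raises $\bar z_j$ past $u_j$. Given the view, this has probability at most twice the increase in $\bar z_j$. By (2), the expected cost of all exposures is at most $4T\,E[W]$.

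*Line 10.* An item opened here has $y_j-\gamma\ge1/(16T)$. These items cost at most $16TW$ in total.

*Line 11.* The selected pair has $h_e\ge r_e/(3R_1)-\varepsilon\ge r_e/(4R_1)$. By (5), opening $j$ lowers $U$ in expectation by at least
$$\frac{p_er_e}{16R_1}\ge\frac{c_j}{16R_1\tau_{s-1}}.$$
By Lemma 4, the expected cost of this line in stage $s$ is at most $48R_1\tau_{s-1}D_s=1536/m$.

There are at most $m$ stages, so the total is at most $20T\,E[W]+1536$. □

**Lemma 7.** *The expected cost of Phases 2 and 3 is at most $192\ln(1+96K^2)+196$. They end with $g(S,x)=Q$, except with probability at most $96/N$.*

*Proof.* After Phase 1, $X_s$ contains the virtual sample as it was at the end of stage $s$. So $E[d_s]\le3D_s$, by Lemma 4 for $s\ge1$ and trivially for $s=0$. At the start of Phase 2, therefore,
$$R_1E[\Psi]\le96R_1LkK\le96K^2.$$

Let $\varepsilon'=2N^{-4}$, which is at least $\varepsilon\sum_{s<L}\tau_{s+1}$. The errors in $\tilde\Psi$ and $\tilde\Lambda_j$ are at most $\varepsilon'$. In an iteration of Phase 2, Lemma 3 gives
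$$\tilde\Psi\le8\sum_jo_j\tilde\Lambda_j+(8n+2)\varepsilon'.$$
The last term is at most $\tilde\Psi/2$, because $\tilde\Psi>1/R_1\ge1/N$. Since $\sum_jc_jo_j\le1$, the selected item has $\tilde\Lambda_j\ge c_j\tilde\Psi/16$.

By (5), opening it lowers $\Psi$ by at least $\Lambda_j/4$ in expectation. Also $\Psi+1/R_1\le3\tilde\Psi$. By concavity, the expected decrease in $\ln(1+R_1\Psi)$ is at least
$$\frac{\Lambda_j/4}{\Psi+1/R_1}\ge\frac{\Lambda_j}{12\tilde\Psi}\ge\frac{c_j}{192}-N\varepsilon'.$$
There are at most $n$ iterations, and $nN\varepsilon'\le1$. A rescue can only lower $\Psi$. By Jensen's inequality, the expected cost of Phase 2 is at most $192(\ln(1+96K^2)+1)$. The phase ends with $\Psi\le2/R_1$.

Suppose an iteration of Phase 3 selects a pair $e$ in band $s+1$. All pairs in lower bands have marginal $0$ with respect to $S$, so $U_s=Q-g(S,x)$ by (1). By (3), opening $j$ lowers $U_s$ in expectation by at least
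$$\frac{p_er_e}{2R_1}\ge\frac{c_j}{2R_1\tau_{s+1}}.$$
It therefore lowers $\Psi$ in expectation by at least $c_j/(2R_1)$. Hence the expected cost of Phase 3 is at most $4$.

When Phase 3 ends, no item of $X\setminus S$ has a positive marginal with respect to $S$. So $Q-g(S,x)=U$. This number is $0$ or at least $1$, and by Lemma 4 its expectation is at most $3D_L\le96/N$. □

*Proof of Lemma 1.* The cost bound holds by construction, and the running time was established in Section 3.2. Assume $P(A)\le1/64$. The real run agrees with the ideal run and reaches $Q$, unless one of the following happens in the ideal run.

1. A sample average is replaced. This has probability at most $1/N$.
2. A rescue takes place. The conditional probability of a fixed event given the view is a martingale. By Doob's maximal inequality and Lemma 5, a rescue has probability at most
$$4P(A)+\frac1\varepsilon\sum_{s=1}^LP(G_{s-1}^c)\le\frac1{16}+L^2N^92^{-m}\le\frac1{16}+\frac1N.$$
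3. The cost exceeds $\rho$. We have $T\ge14$, $\log_2(1/\gamma)\ge37$ and $\ln(1+96K^2)\le2T$. So Lemmas 6 and 7 bound the expected cost by $400\,T\log_2(1/\gamma)=\rho/16$. By Markov's inequality, this case has probability at most $1/16$.
4. The run ends with $g(S,x)<Q$. By Lemma 7, this has probability at most $96/N$.

These probabilities sum to at most $1/8+98/N<1/4$. □

Together with Section 3.1, this gives the main result.

**Theorem 1.** *There is a randomized algorithm for Stochastic Submodular Cover that always reaches the goal utility, and whose expected cost is*
$$O\big(\log(kR_1\log N)\cdot\log\log N\big)$$
*times that of an optimal adaptive strategy. Its running time is polynomial in $N$ and $\log(\max_jc_j/\min_jc_j)$.*

## 4. The $O(\log(kR\log n)\log\log n)$ Bound

For an integer-valued utility function we may use $\mu=1$ and $R_1=R$, and $R$ can be found with $nk$ oracle calls.

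If $k\le n$ and $R\le n$, then $N\le\max\{n^3,2^{12}\}$, and the algorithm of Theorem 1 runs in polynomial time. Otherwise $n<kR$, so $Q\le nR\le(kR)^2$. In that case Adaptive Greedy has ratio at most $2\ln(kR)+1$, by the bound quoted in Section 2. Running the appropriate algorithm in each case proves the following.

**Theorem 2.** *For integer-valued utility functions, Stochastic Submodular Cover has a randomized polynomial-time algorithm with approximation ratio $O(\log(kR\log n)\cdot\log\log n)$.*

## 5. A Separation from Adaptive Greedy

The following example shows why a different algorithm was needed. Let $H_R=\sum_{i=1}^R1/i$.

**Lemma 8.** *For all integers $k\ge2$ and $R\ge1$, there is an integer-valued instance with $k$ states, largest marginal $R$, and $\log n=\Theta(k\log(2R))$, on which the ratio of Adaptive Greedy is at least $kH_R/24$.*

*Proof.* There are $n_0=16kR(2R)^k$ *random* items of cost $1$. Each is in state $\ell\in\{1,\dots,k\}$ with probability $p_\ell$ proportional to $(2R)^{-\ell}$. Thus $n_0p_\ell\ge16kR$.

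For each $\ell$ and each $i\in\{1,\dots,R\}$ there is a counter $(\ell,i)$ with capacity $q_\ell=\lfloor n_0p_\ell/2\rfloor$. A random item in state $\ell$ adds $1$ to each of the counters $(\ell,1),\dots,(\ell,R)$. Counter $(\ell,i)$ also has $q_\ell$ *dedicated* items of cost $1/(3ip_\ell)$, each of which adds $1$ to it in every state. The utility is the sum of the counters, each truncated at its capacity. It is monotone and submodular, and the dedicated items alone reach its maximum.

Order the counters by increasing $\ell$, and then by decreasing $i$. The costs of their dedicated items increase in this order. When $(\ell,i)$ is the first unfilled counter, the expected marginal of a random item is at most
$$ip_\ell+R\sum_{\ell'>\ell}p_{\ell'}\le2ip_\ell.$$
A dedicated item for that counter yields $3ip_\ell$ per unit cost. So Adaptive Greedy chooses exactly the dedicated items. Their total cost is $\sum_\ell q_\ell H_R/(3p_\ell)$, which lies between $n_0kH_R/12$ and $n_0kH_R/6$.

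Another strategy chooses all random items first, and uses dedicated items only if some counter is still unfilled. By a Chernoff bound, this happens with probability at most $k\exp(-2kR)$. Its expected cost is therefore at most $2n_0$. □

For $R=1$, these instances have $k=\Theta(\log n)$. The ratio of Adaptive Greedy on them is $\Omega(\log n)$, and hence so is each of the bounds $\ln(Q/\eta)+1$, $k(\ln R_1+1)$ and $\ln R_E+1$. Theorem 2 gives $O((\log\log n)^2)$.
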